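# A SHORT PROOF OF A CORRECTED COMPLEXITY BOUND FOR FILTER SHAPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Li, Li, Fern & Raich (2017) bounds the Gaussian complexity of a two-layer convolutional network by the differences between inputs that share a filter. As printed, the theorem is false, so it cannot be proved at its stated strength. We give a short proof of a corrected bound under the same hypotheses. The bound keeps the original difference term, with the filter size replacing the input dimension in the logarithm, and adds two terms that cannot be omitted. For activations that vanish at zero, it recovers the printed inequality for zero-sum filters. It also recovers it, up to the constant, on every sample where it holds for linear networks. The proof uses one two-point inequality and one Gaussian integral, and relies on no cited result.

## 1 INTRODUCTION

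A convolutional neural network (CNN) applies the same small filters at every position of its input. The shape of these filters is a design choice, and Li et al. (2017) propose to derive it from the correlations in the data. Their theoretical support is their Theorem 2, which asserts that a two-layer CNN has small Gaussian complexity whenever the inputs under a filter are close to one another. Their argument combines a Slepian-type comparison theorem with a bound for linear classes quoted from Bartlett & Mendelson (2002).

Differences alone cannot control the complexity. On constant images they all vanish, although the network's output need not. We therefore do not prove the theorem as printed. We identify the missing terms, prove the resulting bound, and show that each added term is needed.

The difficulty in a correct proof comes from weight sharing. A contraction argument removes the activation at one position, but treating the positions separately lets each choose its own worst filter. We avoid this loss by subtracting a deterministic penalty at each position. The penalties are summed with the filter still shared, and what remains is small enough to be bounded position by position. No Gaussian comparison theorem, concentration inequality, covering or chaining is needed.

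## 2 COMPLEXITY ANALYSIS

### 2.1 THE NETWORK CLASS AND THE PRINTED BOUND

Let $\mathcal N$ be a filter shape with $s$ offsets, applied at $m$ positions of an input $\mathbf x\in\mathbb R^d$, where $d\ge2$ and $s\le d$. Write $\mathbf x[j]=(\mathbf x(p+j))_p\in\mathbb R^m$ for the input shifted by $j$, so that
$$\mathbf w*\mathbf x=\sum_{j\in\mathcal N}w_j\,\mathbf x[j].$$
The proof uses only this identity, so any stride or padding is allowed. Our examples use periodic boundaries. Unmarked norms are Euclidean.

Let $\sigma:\mathbb R\to\mathbb R$ be a contraction, that is, $1$-Lipschitz, applied entrywise. The networks with $D$ filters form the class
$$F=\Big\{\mathbf x\mapsto\sum_{k=1}^D\mathbf v_k\cdot\sigma(\mathbf w_k*\mathbf x)\ :\ \sum_k\|\mathbf v_k\|^2\le1,\ \ \sum_k\|\mathbf w_k\|_1\le B\Big\}.\tag{1}$$
Here $B>0$ and $\mathbf v_k\in\mathbb R^m$, as in equations (14)–(15) of Li et al. (2017). The empirical Gaussian complexity is
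$$\hat G_N(F)=\mathbb E\sup_{f\in F}\frac2N\sum_{i=1}^Ng_if(\mathbf x_i),$$
where the $g_i$ are independent standard normal variables. Their Theorem 2 asserts that, for a constant $c$ and every sample,
$$\hat G_N(F)\le\frac{cB\sqrt{\ln d}}N\,\Delta_*,\qquad \Delta_*=\max_{j-j'\in\mathcal N}\Big(\sum_i\|\mathbf x_i[j]-\mathbf x_i[j']\|^2\Big)^{1/2}.\tag{2}$$
Their notation admits other readings, which Appendix C covers.

**A counterexample.** Let every $\mathbf x_i$ be the all-ones image, and let $\sigma$ be the identity or the ReLU. Then $\Delta_*=0$. Put weight $B$ on one offset of one filter, and give that filter the output weights $\pm(1,\dots,1)/\sqrt m$. The two resulting networks output $\pm B\sqrt m$ on every example, so
$$\hat G_N(F)\ge\frac{2B\sqrt m}N\,\mathbb E\Big|\sum_ig_i\Big|=2B\sqrt{\frac{2m}{\pi N}}>0.$$
Thus (2) fails for every $c$. By continuity it also fails on all sufficiently close samples. Halving $\sigma$ gives a counterexample with a strict contraction.

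### 2.2 THE CORRECTED BOUND

**Theorem 1.** *Let $\sigma$ be any contraction and let $F$ be the class (1). For any $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ and any reference vectors $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^m$, put*
$$\Delta=\max_{j\in\mathcal N}\Big(\sum_i\|\mathbf x_i[j]-\mathbf y_i\|^2\Big)^{1/2},\qquad R=\Big(\sum_i\|\mathbf y_i\|^2\Big)^{1/2}.$$
*Then*
$$\hat G_N(F)\le\frac{2B\,(2+\sqrt{2\ln s})}N\,\Delta+\frac{4BR}N+2|\sigma(0)|\sqrt{\frac{Dm}N}.\tag{3}$$
*If the weights of each filter are required to sum to zero, the term $4BR/N$ can be deleted.*

Appendix A contains the complete proof.

To compare (3) with (2), take $\mathbf y_i=\mathbf x_i[0]$. Then $\Delta\le\Delta_*$ and $2(2+\sqrt{2\ln s})\le8\sqrt{\ln d}$, so the first term of (3) is at most the printed bound with $c=8$. For a fixed set of positions, the other two terms do not depend on the filter shape. Appendix B shows that neither can be dropped and that the factor $\sqrt{\ln s}$ is needed. It also derives the following cases of the printed inequality.

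**Corollary 1.** *Let $\sigma$ be a contraction with $\sigma(0)=0$.*

*(a) For zero-sum filters, (2) holds on every sample with $c=8$.*

*(b) For the full class (1), if (2) holds on a given sample for the identity activation with constant $c$, then it holds on that sample for $\sigma$ with constant $13+3c$.*

Up to the constant, part (b) covers every sample on which (2) can hold for all contractions vanishing at zero, since the identity is one of them.

## 3 CONSEQUENCES FOR THE SHAPE OF CNN FILTERS

Suppose that $\sigma(0)=0$ and that the filters are applied at all positions of a periodic image. Take $\mathbf y_i=\mathbf x_i$, assume $R>0$, and let
$$\mathbf C(j)=R^{-2}\sum_i\mathbf x_i[j]\cdot\mathbf x_i,\qquad\rho=\min_{j\in\mathcal N}\mathbf C(j).$$
For centered data, $\mathbf C$ is the correlation tensor of Li et al. (2017). Expanding the square gives $\Delta^2=2R^2(1-\rho)$, so
$$\hat G_N(F)\le\frac{2BR}N\Big[2+\big(2+\sqrt{2\ln s}\big)\sqrt{2(1-\rho)}\Big].\tag{4}$$
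Among shapes of a given size, this bound is minimized by choosing the offsets most correlated with the center. This is the single-layer design rule of Li et al., so the correction preserves that rule.

The possible gain is smaller than (2) suggests. For the ReLU, Appendix B gives $\hat G_N(F)\ge\sqrt{2/\pi}\,BR/N$ for every shape. The choice among shapes of size $s$ therefore changes the complexity by a factor of at most $O(1+\sqrt{\ln s})$.

## 4 RELATED WORK

The only earlier argument for (2) that we know is that of Li et al. (2017). Their Lemma 1, attributed to Bartlett & Mendelson (2002), already fails on constant vectors in the form quoted. The supremum over the $\ell_1$ ball is $\max_j|\sum_ig_ix_{ij}|$, whereas coordinate differences control only the expected maximum without absolute values. Repairing that lemma would not complete their argument. The step from their (16) to their (17) moves the sum over positions inside a square, and fails when the patches sum to zero.

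Other norm-based bounds for CNNs appear in Long & Sedghi (2020), Ledent et al. (2021) and Vardi et al. (2022). They use different weight constraints and are not stated in terms of differences within a filter. For fully connected networks with Lipschitz activations, Lei & Xie (2026) handle hidden units of small norm through Cauchy–Schwarz and the second moments of their individual suprema. Our proof has a similar step. They handle the remaining units by peeling.

The ingredients of our proof are known. Lemma 1 below is the contraction principle of Ledoux & Talagrand (1991, Theorem 4.12) with an additive term. The first-moment version with such a term, and the two-point argument for it, appear in Meir & Zhang (2003). Penalties inside the supremum are the basis of offset Rademacher complexity (Liang et al., 2015). The level $\sqrt{2\ln s}$ is the universal soft threshold of Donoho & Johnstone (1994). Sorting by size to exploit an $\ell_1$ constraint is standard in sparse approximation. Our contribution is the corrected statement and the combination of these devices to handle shared weights.

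## 5 CONCLUSION

The complexity bound behind filter shaping needs two further terms, one for the size of the inputs and one for $\sigma(0)$. With them it holds for every contraction and has an elementary proof. The corrected bound still favors filters made of highly correlated offsets.

# Appendices

## A PROOF OF THEOREM

**Lemma 1.** *Let $T\subset\mathbb R^s$ be compact with $0\in T$, and let $h,t_1,\dots,t_N$ be continuous real functions on $T$ that vanish at $0$. If $\sigma$ is a contraction with $\sigma(0)=0$, then*
$$\mathbb E\Big(\sup_T\Big[\sum_ig_i\sigma(t_i)-h\Big]\Big)^2\le\mathbb E\Big(\sup_T\Big[\sum_ig_it_i-h\Big]\Big)^2.$$

*Proof.* We replace $\sigma(t_i)$ by $t_i$ one index at a time. Condition on $r=|g_i|$ and on the other Gaussians. Write $t=t_i$, and let $u$ collect all the other terms, including $-h$. Let $\alpha\ge\alpha'$ be the two numbers $\sup_T(u\pm r\sigma(t))$, and let $\beta\ge\beta'$ be the two numbers $\sup_T(u\pm rt)$. All four are nonnegative because $0\in T$. The sign of $g_i$ is uniform, so it suffices to show that $\alpha^2+\alpha'^2\le\beta^2+\beta'^2$.

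Since $|\sigma(t)|\le|t|$, we have $\alpha\le\beta$. Since $\sigma$ is a contraction,
$$\alpha+\alpha'\le\sup_{\mathbf w,\mathbf w'\in T}\big[u(\mathbf w)+u(\mathbf w')+r|t(\mathbf w)-t(\mathbf w')|\big]=\beta+\beta',$$
where the equality uses the symmetry between $\mathbf w$ and $\mathbf w'$. Hence
$$\alpha^2+\alpha'^2=(\alpha-\alpha')\alpha+\alpha'(\alpha+\alpha')\le\alpha\beta+\alpha'\beta'\le\tfrac12(\alpha^2+\alpha'^2)+\tfrac12(\beta^2+\beta'^2).\qquad\square$$

*Proof of Theorem 1.* Subtracting $\sigma(0)$ from $\sigma$ changes each network by a constant of size at most $|\sigma(0)|\sqrt{Dm}$. Since $\mathbb E|\sum_ig_i|\le\sqrt N$, this accounts for the last term of (3), and we may assume $\sigma(0)=0$. Maximizing over the output weights gives
$$\frac N2\hat G_N(F)=\mathbb E\sup_{\sum_k\|\mathbf w_k\|_1\le B}\Big(\sum_{k,p}S_p(\mathbf w_k)^2\Big)^{1/2},\qquad S_p(\mathbf w)=\sum_ig_i\,\sigma\big((\mathbf w*\mathbf x_i)_p\big).\tag{5}$$

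*Step 1: subtract a penalty at each position.* Define the Gaussian variables
$$Y_p=\sum_ig_i(\mathbf y_i)_p,\qquad Z_{pj}=\sum_ig_i(\mathbf x_i[j]-\mathbf y_i)_p,$$
and let $a_{pj}$ be the standard deviation of $Z_{pj}$. Then $\sum_p\mathbb EY_p^2=R^2$, and $\sum_pa_{pj}^2\le\Delta^2$ for each $j\in\mathcal N$. With $\lambda=\sqrt{2\ln s}$, put
$$h_p(\mathbf w)=\lambda\sum_j|w_j|a_{pj},\qquad U_p(b)=\sup_{\|\mathbf w\|_1\le b}\big[|S_p(\mathbf w)|-h_p(\mathbf w)\big],\qquad Q_p=\max_j\big(|Z_{pj}|-\lambda a_{pj}\big)_+.$$
For $\|\mathbf w\|_1\le b$,
$$\sum_ig_i(\mathbf w*\mathbf x_i)_p-h_p(\mathbf w)=Y_p\sum_jw_j+\sum_j\big(w_jZ_{pj}-\lambda|w_j|a_{pj}\big)\le b\,(|Y_p|+Q_p).\tag{6}$$
Now $U_p(b)$ is the larger of the two variables $\sup(\pm S_p-h_p)$, which are nonnegative and identically distributed. Lemma 1 and (6) therefore give
$$\mathbb EU_p(b)^2\le2b^2\,\mathbb E(|Y_p|+Q_p)^2.\tag{7}$$

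*Step 2: bound what exceeds the penalty.* The standard normal density satisfies $\varphi(t+\lambda)\le e^{-\lambda^2/2}\varphi(t)$ for $t\ge0$. Thus
$$\mathbb E(|g_1|-\lambda)_+^2=2\int_0^\infty t^2\varphi(t+\lambda)\,dt\le e^{-\lambda^2/2}=\frac1s.$$
Bounding the maximum in $Q_p^2$ by a sum gives $\sum_p\mathbb EQ_p^2\le\frac1s\sum_j\sum_pa_{pj}^2\le\Delta^2$. By (7) and the triangle inequality in $L^2$,
$$\sum_p\mathbb EU_p(b)^2\le2b^2(R+\Delta)^2.\tag{8}$$

*Step 3: sum over the filters.* The expression in (5) is symmetric in the filters, so we may list them in decreasing order of $\ell_1$ norm. Then $\|\mathbf w_k\|_1\le B/k$, and hence
$$|S_p(\mathbf w_k)|\le h_p(\mathbf w_k)+U_p(B/k).$$
The triangle inequality gives $(\sum_ph_p(\mathbf w)^2)^{1/2}\le\lambda\Delta\|\mathbf w\|_1$. Since $\sum_k\|\mathbf w_k\|_1\le B$, it follows that
$$\Big(\sum_{k,p}S_p(\mathbf w_k)^2\Big)^{1/2}\le\lambda B\Delta+\Big(\sum_{k,p}U_p(B/k)^2\Big)^{1/2}.$$
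The right side does not depend on the filters. Take expectations and use Jensen's inequality, (8) and $\sum_kk^{-2}\le2$ to obtain
$$\frac N2\hat G_N(F)\le\lambda B\Delta+2B(R+\Delta).$$
This proves (3).

For zero-sum filters, restrict every supremum to $\sum_jw_j=0$. Then $Y_p$ disappears from (6), and $R$ disappears from the bound. $\square$

## B LOWER BOUNDS AND PROOF OF COROLLARY

Let $F_{\rm id}$ be the class (1) with the identity activation. By the triangle inequality, the supremum in (5) is attained by putting all the weight on one offset of one filter. Hence
$$\hat G_N(F_{\rm id})=\frac{2B}N\,\mathbb E\max_{j\in\mathcal N}\Big\|\sum_ig_i\mathbf x_i[j]\Big\|\ \ge\ \frac{2B}N\sqrt{\frac2\pi}\,\max_{j\in\mathcal N}\Big(\sum_i\|\mathbf x_i[j]\|^2\Big)^{1/2}.\tag{9}$$
The inequality follows from Jensen's inequality in the form $\mathbb E\|\mathbf z\|\ge\|(\mathbb E|z_p|)_p\|$. Since $t=t_+-(-t)_+$, every member of $F_{\rm id}$ is a sum of two members of the ReLU class. The ReLU class therefore has complexity at least $\frac12\hat G_N(F_{\rm id})$.

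*Proof of Corollary 1.* Take $\mathbf y_i=\mathbf x_i[0]$. Part (a) follows from the last sentence of Theorem 1. For part (b), the triangle inequality gives $R\le\Delta+(\sum_i\|\mathbf x_i[j]\|^2)^{1/2}$ for any $j\in\mathcal N$. By (9),
$$\frac{4BR}N\le\frac{4B\Delta}N+\sqrt{2\pi}\,\hat G_N(F_{\rm id}).$$
Substituting this into (3), and using $4\le5\sqrt{\ln d}$, yields
$$\hat G_N(F)\le\frac{13B\sqrt{\ln d}}N\,\Delta_*+3\,\hat G_N(F_{\rm id}).\qquad\square$$

With $\mathbf y_i=\mathbf x_i[0]$, each term of (3) is needed, and is attained up to an absolute constant.

- **First term.** Take $m=1$, $N=s\ge2$ and $0\in\mathcal N$. Let $\mathbf x_i$ equal $1$ at the $i$-th offset and $0$ elsewhere. Then $R=1$ and $\Delta=\sqrt2$, while $\hat G_N(F_{\rm id})=\frac{2B}N\mathbb E\max_{i\le s}|g_i|$ has order $B\sqrt{\ln s}/N$.
- **Second term.** For constant images, $\Delta=0$ and (9) gives $\hat G_N(F_{\rm id})\ge2\sqrt{2/\pi}\,BR/N$.
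- **Third term.** For zero images, $\Delta=R=0$ and $\hat G_N(F)=2|\sigma(0)|\sqrt{2Dm/(\pi N)}$.

## C OTHER READINGS OF THE PRINTED STATEMENT

The counterexample in Section 2.1 also refutes the printed bound under each of the following readings. Theorem 1 supplies a correction for each.

**Pairs inside the filter.** The discussion after the theorem in Li et al. (2017) maximizes over $j,j'\in\mathcal N$ instead of $j-j'\in\mathcal N$. Taking $\mathbf y_i=\mathbf x_i[j_0]$ for any $j_0\in\mathcal N$ makes $\Delta$ at most this maximum.

**A separate constraint on each filter.** Suppose that the constraint is $\|\mathbf w_k\|_1\le B$ for each $k$. The filters in (5) are then optimized independently, so the complexity is exactly $\sqrt D$ times that of the one-filter class. Apply Theorem 1 with $D=1$ and multiply by $\sqrt D$.

**Single pixels instead of shifted images.** Suppose that the maximum in (2) is read as
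$$\delta=\max_{q-q'\in\mathcal N}\Big(\sum_i(\mathbf x_i(q)-\mathbf x_i(q'))^2\Big)^{1/2},$$
with any padding counted as pixels. For $\mathbf y_i=\mathbf x_i[0]$ we have $\Delta\le\sqrt m\,\delta$, so (3) holds with $\sqrt m\,\delta$ in place of $\Delta$. The factor $\sqrt m$ is unavoidable in a bound stated through single pixels. To see this, take $m=d$ even, $\mathcal N=\{0,1\}$ and $\mathbf x_i(q)=(-1)^q$. Every pixel has magnitude $1$ and $\delta=2\sqrt N$, while the equality in (9) gives
$$\hat G_N(F_{\rm id})=\sqrt{\frac2\pi}\,\frac{B\sqrt m\,\delta}N.$$
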